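\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Find}{\textnormal{\textsc{Find}}}
\newcommand{\Thin}{\textnormal{\textsc{Thin}}}
\newcommand{\Avg}{\textnormal{\textsc{Average}}}
\SetKwProg{Proc}{procedure}{}{}

\title{The Hybrid Quantum Perceptron Bound: A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grover's search speeds up perceptron training with respect to the number $N$ of examples, but its effect on the dependence on the margin $\gamma$ is less well understood. The main theorem of Roget, Di~Molfetta and Kadri~\cite{roget} asserts that their hybrid algorithm separates the data, with probability $1-\epsilon$, at a cost of $O\big(\frac{\sqrt N}{\gamma}\ln\frac1\epsilon\ln\frac1{\gamma\epsilon}\big)$ queries. As a statement about that particular algorithm the theorem is false: it rests on a sampling estimate that Sun et al.~\cite{sun} found to be flawed, and it fails for four points in $\R^3$. We show that the full guarantee holds for a different algorithm, in every dimension and without the factor $\ln\frac1\epsilon$. Apart from Grover's search, the proof consists of two elementary inequalities and one induction. The bound is optimal up to its logarithm.
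\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\caption{Number of queries to the data needed to separate $N$ points of $\R^D$ with margin $\gamma$. The notation $\tilde O$ hides logarithmic factors.}
\label{tbl}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Algorithm & Complexity & Comment\\
\midrule
Online quantum perceptron \cite{wiebe} & $O\big(\frac{\sqrt N}{\gamma^2}\ln\frac1{\gamma\epsilon}\big)$ & \\
Hybrid quantum perceptron \cite{roget} & $O\big(\frac{\sqrt N}{\gamma}\ln\frac1\epsilon\ln\frac1{\gamma\epsilon}\big)$ & claimed; false for $D\ge3$\\
Maximal loss minimization \cite{wang} & $\tilde O\big(\sqrt N\gamma^{-5/3}+\gamma^{-8/3}\big)$ & general convex losses\\
Cutting planes \cite{sun} & $\tilde O\big(D\sqrt N\big)$ & depends on $D$\\
Averaging quantum perceptron (this work) & $O\big(\frac{\sqrt N}{\gamma}\ln\frac1{\gamma\epsilon}\big)$ & Theorem~\ref{thm:main}\\
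\bottomrule
\end{tabular}
\end{table}

The perceptron is a natural test case for quantum machine learning because its classical cost is easy to describe. It makes at most $1/\gamma^2$ updates~\cite{novikoff}, and each update may need a scan of the $N$ examples. Wiebe, Kapoor and Svore~\cite{wiebe} replaced the scan by Grover's search~\cite{grover}, which turns $N$ into $\sqrt N$. Roget, Di~Molfetta and Kadri~\cite[Theorem~4]{roget} announced that $1/\gamma^2$ can be turned into $1/\gamma$ at the same time, by testing random Gaussian hyperplanes.

Their argument imports from~\cite{wiebe} the estimate that a Gaussian hyperplane separates the data with probability $\Theta(\gamma)$. Sun, Roget, Di~Molfetta and Kadri~\cite{sun} later showed that this estimate is wrong and pointed out that the error affects~\cite{roget}. The valid bounds that we know of either grow with the dimension or carry a higher power of $1/\gamma$ (Table~\ref{tbl}). Is the announced guarantee attainable nonetheless, and by a simple argument?

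We answer both questions positively. Our contributions are as follows:
i) we check on two explicit samples that the guarantee cannot be proved for the algorithm of~\cite{roget}, so that a change of algorithm is unavoidable;
ii) we give an algorithm that meets the guarantee on every separable sample, with a short proof that needs no Gaussian geometry, asymptotic expansion or accelerated optimization method;
iii) we show that its complexity is nearly optimal, and that the risk bound stated alongside the complexity in~\cite{roget} holds for no algorithm.
We know of no earlier valid proof of the guarantee.

\section{Preliminaries}

We first fix the learning problem and then state the one quantum subroutine that we use.

\subsection{Classical perceptron problem}

A sample consists of pairs $(x_i,y_i)\in\R^D\times\{-1,1\}$, indexed by $i\in[N]=\{1,\dots,N\}$ and normalized so that $\|x_i\|\le1$. Put $z_i=y_ix_i$. A vector $w$ is a \emph{perfect separator} if $\ip{w}{z_i}>0$ for all $i$. The margin is
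\[
\gamma=\max_{\|u\|=1}\ \min_{i\in[N]}\ \ip{u}{z_i},
\]
and we assume that it is positive. As in~\cite{roget}, the algorithm is given $\gamma$ and a failure probability $\epsilon$. We take $0<\epsilon\le1/2$ throughout.

\subsection{Quantum queries and Grover's search}

We use the data access of~\cite[Section~III]{wiebe}. A \emph{query} is one application of the unitary $U:|i\rangle|0\rangle\mapsto|i\rangle|x_i,y_i\rangle$ or of its inverse. Complexity means the number of queries. This is also the accounting of~\cite{roget}, which counts Grover iterations and not arithmetic operations.

Call a set $V\subseteq[N]$ \emph{testable} if the algorithm can decide whether $i\in V$ from $i$, $x_i$, $y_i$ and what it has already stored. A Grover iteration for a testable set takes two queries: load the example, flip the phase if $i\in V$, and unload it. The following fact is a standard consequence of~\cite{boyer}. Its proof is recalled in Appendix~\ref{app:search}.

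\begin{lemma}\label{lem:find}
Fix $0<\delta\le1/2$. For a testable set $V$ and an integer $1\le k\le N$, there is a procedure $\Find(V,k)$ that makes $O\big(\sqrt{N/k}\,\ln(1/\delta)\big)$ queries and returns either an index in $V$, together with its example, or nothing. If $|V|\ge k$, it returns nothing with probability at most $\delta$.
\end{lemma}

We say that a call \emph{misses} if it returns nothing although $|V|\ge k$.

\section{Existing quantum perceptron algorithms}

\subsection{Online quantum perceptron and optimization methods}

The online algorithm of~\cite{wiebe} searches for a misclassified point, adds $z_i$ to the current vector, and starts again. Its analysis charges a full search, of order $\sqrt N$ queries, to each of the $1/\gamma^2$ updates. The cutting-plane algorithms of~\cite{sun} keep this pattern but need only $\tilde O(D)$ updates. Wang, Zhang and Li~\cite{wang} minimize the maximum of $N$ convex losses by combining ball-oracle acceleration with quantum sampling. Applying their result to hinge losses gives the entry in Table~\ref{tbl}.

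\subsection{Hybrid quantum perceptron}

The algorithm of~\cite{roget} draws independent standard Gaussian vectors $g_1,\dots,g_K$ and examines them in order, using Grover's search to look for a misclassified point. It outputs the first candidate for which no such point is found, or $g_1$ if every candidate is rejected.

Let $p$ be the probability that one Gaussian vector is a perfect separator. Take $K=\lceil p^{-1}\ln(2/\epsilon)\rceil$ and give each test an error probability of $\epsilon/(2K)$. The algorithm then fails with probability at most $e^{-pK}+\epsilon/2\le\epsilon$, and it makes $O(K\sqrt N\ln(K/\epsilon))$ queries. In the plane, every vector at an angle less than $\arcsin\gamma$ from the optimal direction separates the data. Hence $p\ge\gamma/\pi$, and the announced bound follows. In higher dimensions it fails.

\begin{proposition}\label{prop:false}
Fix $\epsilon$ and a constant $C$. For any choice of $K$, the probability that the hybrid quantum perceptron outputs a perfect separator within $C\frac{\sqrt N}{\gamma}\ln\frac1\epsilon\ln\frac1{\gamma\epsilon}$ queries tends to $0$ on each of the following families:
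\begin{enumerate}
\item[(a)] $z_i=-e_i\in\R^N$ for $i\in[N]$, as $N\to\infty$;
\item[(b)] the four vectors $(\pm s,0,\gamma)$ and $(0,\pm s,\gamma)$, where $s=\sqrt{1-\gamma^2}$, as $\gamma\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:false}.
\end{proof}

Family (a) is the ``Hard dataset'' of~\cite{roget}. Family (b) shows that letting the constant depend on $D$ does not help. The diagnosis is due to~\cite{sun}; the proposition only makes its consequence explicit.

\section{Averaging quantum perceptron: recovering the bound}

This section describes the algorithm and states its guarantee. It then turns to generalization.

\subsection{Algorithm}

The algorithm keeps a growing set $I\subseteq[N]$ of examples that it has read. Define
\[
d_i(w)=4-\ip{w}{z_i},\qquad
V_j(w)=\{i\in[N]: d_i(w)\ge2^j\},
\]
and let $w_I$ be the vector of least norm with $d_i(w_I)\le0$ for all $i\in I$. We call $d_i(w)$ the \emph{deficit} of example $i$. A vector is a perfect separator exactly when all its deficits are below $4$. The sets $V_j(w)$ and $V_j(w)\setminus I$ are testable, and computing $w_I$ takes no query.

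Let $J\ge0$ be the least integer with $4^J\ge1/\gamma$, and set
\[
L=4^J,\qquad k_j=16^{J-j}\quad(0\le j\le J),\qquad \delta=\frac{\epsilon}{100L^2}.
\]
Thus $1/\gamma\le L<4/\gamma$. Every call to $\Find$ uses this value of $\delta$. We say that $w$ is \emph{light} if $|V_j(w)|<k_j$ for all $0\le j\le J$.

Algorithm~\ref{alg} rests on two observations. The first is that when many examples have a large deficit, one of them is cheap to find. The procedure $\Thin$ adds such examples to $I$ until $w_I$ is light. The second is that when few examples have a large deficit, we can afford to add all of them to $I$, after which no new $w_I$ gives them a positive deficit. The procedure $\Avg$ does this for three successive vectors. Each example has a large deficit for at most one of the three, so taking their mean halves the bound on the deficits. From one level of the recursion to the next, there are three times as many calls and each is four times cheaper, so the costs form a convergent series.

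\begin{algorithm}[t]
\caption{\textsc{Averaging quantum perceptron}}
\label{alg}
\DontPrintSemicolon
\lIf{$N<2L^2$}{read the whole sample and \Return $w_{[N]}$}
$I\gets\emptyset$ \tcp*{shared by all calls}
\Return $\Avg(0)$\;
\BlankLine
\Proc{$\Thin()$}{
  \Repeat{the sweep found no index}{
    \emph{Sweep:} call $\Find(V_j(w_I),k_j)$ for $j=0,1,\dots,J$, stopping as soon as an index is found\;
    add that index, if any, to $I$\;
  }
  \Return $w_I$\;
}
\BlankLine
\Proc{$\Avg(j)$}{
  \lIf{$j=J$}{\Return $\Thin()$}
  \For{$r=1,2,3$}{
    $v_r\gets\Avg(j+1)$\;
    \emph{Countdown:} for $t=2k_j,\,2k_j-1,\dots,1$, call $\Find(V_{j+1}(v_r)\setminus I,\,t)$ and add the index found, if any, to $I$\;
  }
  \Return $(v_1+v_2+v_3)/3$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
On every sample of $N$ points with margin $\gamma>0$, in any dimension, Algorithm~\ref{alg} outputs a perfect separator with probability at least $1-\epsilon$. In every execution it makes
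\[
O\!\left(\frac{\sqrt N}{\gamma}\,\ln\frac1{\gamma\epsilon}\right)
\]
queries, where the implied constant is absolute.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since $\ln(1/\epsilon)\ge\ln2$, this implies the complexity announced in~\cite[Theorem~4]{roget}.

\subsection{Generalization}

Theorem~5 of~\cite{roget} uses the same sampling estimate to bound the expected risk after $N$ examples by
\[
\sqrt{\frac\pi2}\;\frac{\ln(1/\epsilon)}{N+1}\;\E_{S\sim\mathcal D^{N+1}}\!\left[\frac1{\gamma_S}\right],
\]
where $\mathcal D$ is the data distribution and $\gamma_S$ is the margin of $S$. Changing the algorithm cannot rescue this bound, because of the usual no-free-lunch argument.

\begin{proposition}\label{prop:risk}
For every learning algorithm and every $N$, there is a linearly separable distribution on labeled unit vectors such that every sample of size $N+1$ has margin at least $1/\sqrt{N+1}$, while the expected risk after $N$ examples is at least $1/4$.
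\end{proposition}
\begin{proof}
See Appendix~\ref{app:risk}.
\end{proof}

For these distributions and fixed $\epsilon$, the displayed bound would be $O(N^{-1/2})$.

\section{Discussion}

The individual tools in our proof have clear precedents. Solving the problem on a working set, and adding all violated constraints when there are few, goes back to Clarkson~\cite{clarkson}. Lemma~\ref{lem:progress} is the usual progress argument for maximum-margin learners, found for instance in Li and Long~\cite{lilong}. The countdown is the standard way to list all marked items~\cite{graaf,apeldoorn}. The recursion on three calls resembles Schapire's first boosting construction~\cite{schapire}, with a mean in place of a majority vote. Assadi's matching algorithm~\cite{assadi} is an earlier case in which a Clarkson-type argument gives a number of rounds linear in the inverse accuracy. What we add is the notion of a light vector, which is cheap to enforce and survives averaging, and the recursion that exploits it.

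Theorem~\ref{thm:main} bounds queries and not total running time. Between queries, the algorithm solves convex quadratic programs with $|I|=O(1/\gamma^2)$ constraints, and testing membership in $I$ costs gates. Its phase flips also compare $\ip{w}{z_i}$ with a threshold, whereas those of~\cite{wiebe,roget} compare it with zero. Both kinds are built from $U$ and $U^\dagger$ in the same way~\cite[Eq.~(10)]{wiebe}. In this model, only the logarithm in Theorem~\ref{thm:main} can be improved once $N$ exceeds a constant multiple of $1/\gamma^2$.

\begin{proposition}\label{prop:lower}
Let $N=km$ for integers $k\ge1$ and $m\ge2$, and let $\gamma=1/\sqrt{k+1}$. A quantum algorithm that separates every sample of $N$ points with margin $\gamma$, with probability at least $2/3$, needs $\Omega(\sqrt N/\gamma)$ queries.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusion}

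A simultaneous quadratic gain in the sample size and in the margin cannot be obtained by testing Gaussian hyperplanes. It does follow, by a short argument, from Grover's search and the averaging of working-set solutions. It would be interesting to remove the remaining logarithm, and to replace the quadratic programs by updates as cheap as those of the perceptron.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need two inequalities. The first limits the total work of $\Thin$, and the second shows that the countdowns are long enough.

\begin{lemma}\label{lem:progress}
The quantity $\|w_I\|^2$ is at most $16L^2$ and does not decrease as $I$ grows. Adding an index $i\in V_j(w_I)$ to $I$ increases it by at least $4^j$.
\end{lemma}
\begin{proof}
If the unit vector $u$ attains the margin, then $4u/\gamma$ has no positive deficit. So $w_I$ exists and $\|w_I\|\le4/\gamma\le4L$. Adding constraints cannot lower the minimum norm. Now let $w=w_I$ and $w'=w_{I\cup\{i\}}$. Since $w$ is the point of least norm in a convex set containing $w'$, we have $\ip{w}{w'-w}\ge0$. Also $\ip{w'-w}{z_i}\ge d_i(w)\ge2^j$. Therefore
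\[
\|w'\|^2-\|w\|^2\ \ge\ \|w'-w\|^2\ \ge\ \ip{w'-w}{z_i}^2\ \ge\ 4^j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:convex}
If $v$ is a convex combination of light vectors and $0\le j<J$, then $|V_{j+1}(v)|\le2k_j$.
\end{lemma}
\begin{proof}
Consider the convex function $F(w)=\sum_i\max\{d_i(w)-2^j,\,0\}$. A light vector $w$ has $V_J(w)=\emptyset$, because $k_J=1$. Hence
\[
F(w)=\int_{2^j}^{2^J}\big|\{i:d_i(w)\ge a\}\big|\,da
\ \le\ \sum_{l=j}^{J-1}2^lk_l
\ \le\ 2^jk_j\sum_{n\ge0}8^{-n}
\ \le\ 2^{j+1}k_j.
\]
By convexity $F(v)\le2^{j+1}k_j$ as well. Each index in $V_{j+1}(v)$ contributes at least $2^j$ to $F(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $N<2L^2$, the algorithm returns a perfect separator after $N\le\sqrt2\,L\sqrt N$ queries. Assume now that $N\ge2L^2$. Every call $\Find(\cdot,k)$ then has $k\le2L^2\le N$, so Lemma~\ref{lem:find} applies.

\medskip\noindent\emph{Correctness.}
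Suppose that no call misses. Then $\Thin$ always returns a light vector. The output of a call to $\Avg$ is a convex combination of the vectors returned by $\Thin$ during that call. So Lemma~\ref{lem:convex} applies to it, and its deficit is at most $0$ on every index that was in $I$ when the call began.

Each countdown puts all of $V_{j+1}(v_r)$ into $I$. Indeed, at most $t$ of these indices lie outside $I$ when step $t$ begins. This holds for $t=2k_j$ by Lemma~\ref{lem:convex}, and it persists because step $t$ finds an index if exactly $t$ remain. Consequently, within one call $\Avg(j)$, an index belongs to $V_{j+1}(v_r)$ for at most one value of $r$.

We show by downward induction on $j$ that all deficits of the output of $\Avg(j)$ are below $2^{j+2}$. For $j=J$ the output is light, so they are even below $2^J$. For $j<J$, fix an index $i$. The three numbers $d_i(v_r)$ are below $2^{j+3}$ by induction, and at least two of them are below $2^{j+1}$. Since $d_i$ is affine,
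\[
d_i\Big(\frac{v_1+v_2+v_3}{3}\Big)<\frac{2^{j+3}+2^{j+1}+2^{j+1}}{3}=2^{j+2}.
\]
For $j=0$ all deficits are below $4$, so the output is a perfect separator.

\medskip\noindent\emph{Complexity.}
This part holds whether or not calls miss. Give a call $\Find(\cdot,k)$ the \emph{price} $1/\sqrt k$, so that one unit of price stands for $O(\sqrt N\ln(1/\delta))$ queries. A sweep that ends at level $j$ has price $\sum_{l=0}^{j}4^l/L\le\frac43\,4^j/L$. There are three contributions.
\begin{itemize}
\item A sweep that finds an index at level $j$ increases $\|w_I\|^2$ by at least $4^j$. By Lemma~\ref{lem:progress}, all sweeps that find an index have total price at most $\frac43\cdot16L^2/L=\frac{64}3L$.
\item Each of the $3^J\le L$ calls to $\Thin$ has one sweep that finds nothing. These sweeps have total price at most $\frac43L$.
\item At level $j$ there are $3^{j+1}$ countdowns, each of price $\sum_{t=1}^{2k_j}t^{-1/2}\le2\sqrt{2k_j}\le3L/4^j$. Over all levels, their price is at most $9L\sum_{j\ge0}(3/4)^j=36L$.
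\end{itemize}
The total price is less than $60L$. The number of queries is therefore $O(L\sqrt N\ln(1/\delta))=O\big(\frac{\sqrt N}{\gamma}\ln\frac1{\gamma\epsilon}\big)$.

\medskip\noindent\emph{Failure probability.}
Every call has price at least $1/(\sqrt2L)$, so there are at most $60\sqrt2\,L^2<100L^2$ calls. Each of them misses with probability at most $\delta$, conditionally on the past. The probability that some call misses is thus at most $100L^2\delta=\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:find}}\label{app:search}

Write $|V|/N=\sin^2\theta$ with $0\le\theta\le\pi/2$. Boyer et al.~\cite{boyer} show the following for $0<|V|<N$. If one starts from the uniform superposition and measures after a number of Grover iterations drawn uniformly from $\{0,\dots,M-1\}$, then the outcome lies in $V$ with probability
\[
\frac12-\frac{\sin4M\theta}{4M\sin2\theta}.
\]
Take $M=\lceil\sqrt{N/k}\,\rceil$. A trial produces one index in this way and one uniformly random index, and reads both examples to check whether they lie in $V$. If $k\le|V|\le3N/4$, then $\sin2\theta\ge\sin\theta\ge1/M$, so the first index lies in $V$ with probability at least $1/4$. If $|V|>3N/4$, the second does with probability at least $3/4$. It suffices to run $\lceil\log_{4/3}(1/\delta)\rceil$ independent trials.\qed

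\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}

Examining a candidate takes at least one query. An output produced within $Q$ queries is therefore one of the first $Q$ candidates, and the probability in question is at most $Qp$.

In family (a), $\gamma=N^{-1/2}$. A Gaussian vector separates the data only if all its coordinates are negative, so $p=2^{-N}$. Since $Q=O(N\ln N)$, we get $Qp\to0$.

In family (b), the direction $e_3$ achieves margin $\gamma$. No direction does better, since the four vectors have mean $\gamma e_3$. A vector $(a,b,c)$ separates them exactly when $|a|,|b|<\gamma c/s$. The standard Gaussian density is at most $1/\sqrt{2\pi}$, so
\[
p\le\E\left[\Big(\frac{2\gamma c}{s\sqrt{2\pi}}\Big)^2\mathbf 1\{c>0\}\right]=\frac{\gamma^2}{\pi(1-\gamma^2)}.
\]
Since $Q=O(\gamma^{-1}\ln(1/\gamma))$, we again get $Qp\to0$.\qed

\subsection{Proof of Proposition~\ref{prop:risk}}\label{app:risk}

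For $\sigma\in\{-1,1\}^{2N}$, let $\mathcal D_\sigma$ be uniform on the pairs $(e_i,\sigma_i)$ with $i\in[2N]$. It is separated by $\sigma$, and a sample with $n$ distinct points has margin $1/\sqrt n$. Draw $\sigma$ uniformly at random. With probability at least $1/2$, the test point is not among the $N$ training points. In that case its label is a uniform sign, independent of the learner's output. The expected risk, averaged over $\sigma$, is thus at least $1/4$, so it is at least $1/4$ for some $\sigma$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use the adversary bound of Ambainis~\cite{ambainis} in the following form. Let $f$ be a two-valued function on a set of strings over a finite alphabet. Consider a graph of minimum degree at least $\Delta$ on these strings, whose edges join strings with different values of $f$. Let $\ell_{a,i}$ be the number of neighbors of $a$ that differ from $a$ at position $i$. If $\ell_{a,i}\,\ell_{a',i}\le\ell$ whenever $a$ and $a'$ are adjacent and differ at $i$, then computing $f$ with probability $2/3$ takes $\Omega(\Delta/\sqrt\ell)$ quantum queries.

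Split $[N]$ into $k$ blocks of size $m$, and let $e_0,\dots,e_k$ be orthonormal. In block $b$, one special position holds $(e_b,\sigma_b)$ with $\sigma_b=\pm1$, and all other positions hold $(e_0,1)$. Every such sample has margin $1/\sqrt{k+1}$. A perfect separator $w$ reveals each $\sigma_b$ as the sign of $\ip{w}{e_b}$, and hence reveals $f=\prod_b\sigma_b$.

Join two samples if they differ in just one block, and if both the special position and the sign differ in that block. Then $\Delta=k(m-1)$. A position at which two adjacent samples differ is special in one of them and ordinary in the other. The corresponding counts $\ell_{a,i}$ are $m-1$ and $1$, so we may take $\ell=m-1$. The bound is $\Omega(k\sqrt{m-1})=\Omega(\sqrt{Nk})=\Omega(\sqrt N/\gamma)$.\qed

\end{document}
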